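# Sharp Bounds on All Nested Counterfactual Probabilities with Ordered Continuous Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis for probabilities of causation concerns the joint behavior of several nested counterfactuals of one subject. Such probabilities are identified under strong monotonicity assumptions, and we determine what the data imply without them. For any number of causally ordered continuous mediators with independent errors, we characterize the closure of the set of joint laws of all nested counterfactuals that are compatible with the data. Although independence of the errors is a nonlinear restriction, this set is convex, and it is described by linear constraints on a random labeling of a tree. For histogram data, we obtain linear programs that converge to the sharp bounds of every query, and an algorithm that computes these bounds to any accuracy. A one-mediator example shows that no finite system of polynomial constraints with rational coefficients describes the set. For the path-specific probabilities of necessity and sufficiency, the constraints reduce to a sequence of transport problems, which gives explicit sharp bounds for any number of mediators.

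## 1 Introduction

Probabilities of causation (PoC) [Tian and Pearl, 2000; Pearl, 2009] measure whether a treatment was responsible for an outcome. Causal mediation analysis [Pearl, 2001; Avin et al., 2005; Daniel et al., 2015] asks through which pathways it acted. Kawakami and Tian [2025a,b] combined the two by splitting the probability of necessity and sufficiency (PNS) into one component for each path. Each component is a joint probability of several nested counterfactuals. Their identification theorems assume that all these counterfactuals are monotone in a single ordering of the exogenous variables. They left bounds without this assumption open, and suggested the Fréchet inequalities as a starting point.

Existing sharp bounds cover three settings. First, when all variables are finite, any counterfactual probability can be bounded by a polynomial program [Balke and Pearl, 1994; Zhang et al., 2022; Duarte et al., 2024]. Second, there are explicit bounds for total PoC, including versions that use a mediator [Dawid et al., 2016; Shu and Li, 2026; arXiv:2612.13511]. Third, when only marginal laws are constrained, the bounds solve a coupling problem [Gao et al., 2024; Yan et al., 2026]. Closest to our work, Levis and Bonvini [2026] extended Miles et al. [2017] and showed that, with two ordered mediators, the sharp bounds on the mean of *one* nested counterfactual solve an optimal transport problem.

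Joint probabilities raise a further difficulty. Each mechanism is evaluated at several random inputs, and all evaluations must come from one random function that is independent of those inputs. With continuous mediators, the unknowns are the laws of these random functions [de Lara, 2025], and the query is multilinear in them. We answer the following questions:

> (**Q1**). *Which joint laws of the nested counterfactuals are compatible with the data?*
>
> (**Q2**). *Can the sharp bounds on an arbitrary probability of nested counterfactuals be computed?*
>
> (**Q3**). *What are the sharp bounds on the path-specific PNS?*

Our main result, Theorem 4.1, answers (Q1) up to closure for any number of ordered continuous mediators. Theorem 4.2 answers (Q2) for histogram data. Theorem 5.1 and Corollary 5.1 answer (Q3). We then give exact examples showing that transport bounds are not sharp for general queries and that the limit in Theorem 4.2 cannot be avoided.

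The proof of the main result adapts an idea from ergodic theory: actions of free groups and of suitable free products can be approximated by finite actions [Bowen, 2003; Kechris, 2012; Tucker-Drob, 2015]. We give the full argument. A different convergent hierarchy of linear programs, for finite observed variables, is due to Navascués and Wolfe [2020].

## 2 Backgrounds and Notations

We write $[k]=\{1,\dots,k\}$, $\mathbb I(\cdot)$ for an indicator, and $F_*\mu$ for the image of a measure $\mu$ under a map $F$. All statements are conditional on pre-treatment covariates $C=c$, which we suppress.

**Structural causal models (SCM) with ordered mediators.** A query mentions finitely many treatment values, which we label $\mathcal X=\{0,\dots,d-1\}$. We consider the SCM

$$M^k:=f_k(X,M^1,\dots,M^{k-1},U_k)\quad(k\in[K]),\qquad Y:=f_Y(X,M^1,\dots,M^K,U_Y),$$

with measurable mechanisms and real $Y$. For $K=2,3$ these are the models of Kawakami and Tian [2025b]. Mediator $M^k$ takes values in a unit cube $\Omega_k$ of any finite dimension. Unbounded coordinates are brought to this form by an increasing transformation.

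A *state* of level $k$ is an element of $\mathcal S_k=\mathcal X\times\Omega_1\times\dots\times\Omega_k$. The data are the conditional laws $P_k(\cdot|s)$ of $M^k$ for $s\in\mathcal S_{k-1}$, and the conditional law of $Y$ for $s\in\mathcal S_K$.

**Assumption 2.1** (Independent errors). $X,U_1,\dots,U_K,U_Y$ are mutually independent.

**Assumption 2.2** (Continuous mediators). Each $P_k(\cdot|s)$ has a positive density $p_k(v|s)$, and $s\mapsto P_k(\cdot|s)$ is weakly continuous at almost every $s$. For each threshold $y$ used in a query, $q(s)=\mathbb P(Y\ge y|s)$ is continuous at almost every $s$.

Linear Gaussian models and positive histograms satisfy Assumption 2.2. An SCM is *compatible* if it satisfies Assumption 2.1 and has the given conditional laws.

The outcome may be discrete or continuous. We replace it by its randomized conditional rank $W$, which is uniform on $[0,1]$ given any $s\in\mathcal S_K$. Every mechanism for $Y$ gives one for $W$ after a uniform variable is added to $U_Y$. Conversely, $Y$ is recovered from $(s,W)$ by the conditional quantile function, and $Y\ge y$ is almost surely the event $W>1-q(s)$. We therefore set $n=K+1$ and treat $W$ as the $n$-th variable, with $\Omega_n=[0,1]$ and $p_n\equiv1$.

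**Nested counterfactuals.** Define sets of *terms* by $T_0=\mathcal X$ and $T_k=T_{k-1}\times T_{k-1}$. Each term $t\in T_k$ has a random state $S_t\in\mathcal S_k$, given by

$$S_x=x,\qquad S_{(t,t')}=\big(S_t,\ f_k(S_{t'},U_k)\big).\tag{1}$$

For $t\in T_K$, the outcome $Y_t=f_Y(S_t,U_Y)$ is a function of $S_{(t,t)}$. For example, with two mediators $M$ and $N$, the term $t=((x,x'),(x'',x'''))$ gives $Y_t=Y_{x,M_{x'},N_{x'',M_{x'''}}}$. The array $(S_t)_{t\in T_n}$ contains every nested counterfactual built from the treatment values.

**Definition 2.1** (Identified set and queries). The *identified set* $\mathcal I$ is the weak closure of the set of laws of $(S_t)_{t\in T_n}$ over compatible SCMs. A *query* is a quantity

$$\theta=\mathbb E\big[\Phi\big((\eta(S_t))_{t\in T_n}\big)\big],$$

where $\eta$ maps $\mathcal S_n$ to a finite set and is continuous almost everywhere, and $\Phi$ is any real function. Its *sharp bounds* $\underline\theta$ and $\overline\theta$ are its infimum and supremum over compatible SCMs.

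Queries include the probability of every Boolean combination of events $\{Y_t\ge y\}$, and all linear combinations of such probabilities.

## 3 Switching Systems for Ordered Mediators

To motivate the definitions, suppose that every mechanism is invertible in its error. A state then determines a subject. For a set $A$ of variables, let $\sigma_A$ send a state to the state that this subject would have if the treatment were increased by one, modulo $d$, while the variables in $A$ were held fixed.

Every nested counterfactual is reached by a finite sequence of such switches. Moreover, $\sigma_A$ preserves the distribution of the experiment in which $X$ and the variables in $A$ are drawn uniformly. We retain these two facts and discard the mechanisms.

**Definition 3.1** (Switches). Let $\Gamma_k$ be the group generated by symbols $\sigma_A$, $A\subseteq[k]$, with the relations $\sigma_A^d=e$ and no others. For $k\ge1$, define homomorphisms $\gamma\mapsto\gamma^{\mathrm r}$ and $\gamma\mapsto\gamma^{\mathrm h}$ from $\Gamma_{k-1}$ to $\Gamma_k$, and $g\mapsto\bar g$ from $\Gamma_k$ to $\Gamma_{k-1}$, by

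$$\sigma_A^{\mathrm r}=\sigma_A,\qquad \sigma_A^{\mathrm h}=\sigma_{A\cup\{k\}},\qquad \bar\sigma_A=\sigma_{A\setminus\{k\}}.$$

The *address* $g_t\in\Gamma_k$ of a term $t\in T_k$ is defined by

$$g_x=\sigma_\emptyset^{\,x},\qquad g_{(t,t')}=(g_tg_{t'}^{-1})^{\mathrm h}\,g_{t'}^{\mathrm r}.\tag{2}$$

The superscripts indicate whether variable $k$ *responds* or is *held*. Read from right to left, (2) moves the earlier variables to $t'$ while variable $k$ responds, and then moves them to $t$ while variable $k$ is held. Note that $\bar g_{(t,t')}=g_t$.

The group $\Gamma_k$ is the free product of the two copies $\Gamma_k^{\mathrm r}$ and $\Gamma_k^{\mathrm h}$ of $\Gamma_{k-1}$. For a binary treatment, its Cayley graph is the $2^k$-regular tree.

**Definition 3.2** (Switching system). A *switching system of height $m\le n$* consists of compact metric spaces $Z_0,\dots,Z_m$, where $Z_k$ carries a continuous action of $\Gamma_k$ and a probability measure $\nu_k$. Here $Z_0=\mathcal X$, $\sigma_\emptyset x=x+1 \bmod d$, and $\nu_0$ is uniform. For $k\ge1$ there are continuous maps $\pi:Z_k\to Z_{k-1}$ and $v_k:Z_k\to\Omega_k$ with $\pi(gz)=\bar g\,\pi(z)$ and $\pi_*\nu_k=\nu_{k-1}$.

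We regard functions on lower levels as functions on $Z_k$ through $\pi$, and write $s_k=(x,v_1,\dots,v_k)$. The following conditions are required for all $k\in[m]$ and $A\subseteq[k]$.

(**S1**). If $k\in A$, then $v_k(\sigma_Az)=v_k(z)$ for all $z\in Z_k$.

(**S2**). Under $\nu_k$, the law of $v_k(z)$ given $\pi(z)=b$ is $P_k(\cdot|s_{k-1}(b))$.

(**S3**). The measure $\nu_k^A=w_A\,\nu_k$, where $w_A=\prod_{i\in A}1/p_i(v_i|s_{i-1})$, is invariant under $\sigma_A$.

The *counterfactual law* of the system is the law of $(s_m(g_t\zeta))_{t\in T_m}$ for $\zeta\sim\nu_m(\cdot\,|\,x=0)$.

The weights in (S3) are the inverse probability weights for randomizing the variables in $A$.

**Canonical systems.** The spaces can be fixed once and for all. In a *canonical* system, $Z_k$ consists of the pairs $(b,\omega_k)$ with $b\in Z_{k-1}$ and $\omega_k:\Gamma_k\to\Omega_k$ constant on each coset $\Gamma_k^{\mathrm h}g$. It has the product topology, and

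$$g\,(b,\omega_k)=(\bar gb,\ \omega_k(\,\cdot\,g)),\qquad \pi(b,\omega_k)=b,\qquad v_k(b,\omega_k)=\omega_k(e).$$

Condition (S1) then holds automatically. The only unknown is $\nu_m$, the law of a random labeling, and (S2) and (S3) are linear equations in it.

## 4 Partial Identification of Nested Counterfactuals

The main theorem states that these linear equations exhaust the implications of the model.

**Theorem 4.1** (Identified set). *Under Assumptions 2.1 and 2.2, the following hold for every $K$.*

*(1). $\mathcal I$ is exactly the set of counterfactual laws of switching systems of height $n$, and canonical systems suffice. In particular, $\mathcal I$ is convex.*

*(2). For every query, $\underline\theta$ and $\overline\theta$ are its minimum and maximum over canonical switching systems. Every value strictly between them is attained by a compatible SCM.*

The main step is to construct an SCM from a switching system. Each continuous mediator stores, in its position within a fine grid, a table that tells later mechanisms how to respond. Those mechanisms can then coordinate across counterfactual worlds while their errors stay independent and their conditional laws stay exactly correct.

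**Computation.** We call a problem a *histogram problem* if, on some grid of mesh $1/r_0$, all $p_k$ and $\eta$ are constant on cells, and all values of $p_k$ and $\Phi$ are rational. We describe the upper bound. The lower bound follows by changing the sign of $\Phi$.

Let $R$ be at least the word length of every address. The unknown of the $R$-th linear program is a joint law of $x$ and of the cells of $\omega_k(g)$, for $k\in[n]$ and words $g$ of length at most $R$. Its constraints are:

- $x$ is uniform;
- $\omega_k(\sigma_Ag)$ and $\omega_k(g)$ have the same cell whenever $k\in A$ and both are retained;
- given $x$ and all retained cells of levels below $k$, the cell of $\omega_k(e)$ has the probabilities prescribed by $P_k$;
- $\mathbb E[w_A(z)F(\sigma_Az)]=\mathbb E[w_A(z)F(z)]$ for all $A\subseteq[n]$ and all functions $F$ of the coordinates retained at radius $R-1$.

Let $\mathrm{LP}_R$ be the maximum of the query under these constraints.

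For a multiple $r$ of $r_0$, let $\theta_r$ be the sharp upper bound over finite SCMs with independent errors whose variables are the cells of mesh $1/r$, with the conditional probabilities given by the data.

**Theorem 4.2** (Computation of sharp bounds). *For every histogram problem, $\mathrm{LP}_R$ is nonincreasing in $R$, and*

$$\sup_r\theta_r\;=\;\overline\theta\;=\;\lim_{R\to\infty}\mathrm{LP}_R.$$

*Consequently, an algorithm computes $\underline\theta$ and $\overline\theta$ to any prescribed accuracy.*

**Remark.** Each $\mathrm{LP}_R$ is a valid upper bound. In contrast, binning the mediators and applying finite-variable methods gives $\theta_r$, which approaches the sharp bound from the inside and need not be valid.

## 5 Sharp Bounds on Path-Specific PNS

The path-specific PNS involve a special family of terms, for which Theorem 4.1 takes an explicit form.

**Definition 5.1** (Chain). Let $\mathcal C_0=(0,1,\dots,d-1)$. Given $\mathcal C_{k-1}=(t_0,\dots,t_m)$, form $\mathcal C_k$ by listing $(t_0,t_0),\dots,(t_m,t_m)$ and inserting either $(t_j,t_{j-1})$ or $(t_{j-1},t_j)$ between $(t_{j-1},t_{j-1})$ and $(t_j,t_j)$. The choices are arbitrary.

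Let $x'=0$ and $x=1$. The first $2^K+1$ terms of $\mathcal C_K$ give outcomes $Y^0=Y_{x'},Y^1,\dots,Y^{2^K}=Y_x$. Each step changes the treatment from $x'$ to $x$ along exactly one of the $2^K$ paths.

If $Y^0<y\le Y^{2^K}$, bisect this list repeatedly, always keeping the half whose lower end is below $y$ and whose upper end is at least $y$. Let $\mathrm{PNS}^j$ be the probability that $Y^0<y\le Y^{2^K}$ and the bisection ends at step $j$. Then

$$\mathrm{PNS}^j=\mathbb P\big(Y^i<y\text{ for } i\in L_j,\ \ y\le Y^i\text{ for } i\in H_j\big),$$

where $L_j$ and $H_j$ are the sets of lower and upper ends visited, and $|L_j|+|H_j|=K+2$. These quantities sum to the total PNS. For $K\le3$, suitable choices in Definition 5.1 give the definitions of Kawakami and Tian [2025a,b].

**Definition 5.2** (Sequential coupling). A *sequential coupling* generates the states of a chain level by level. Given the states $s^0,\dots,s^m$ of $\mathcal C_{k-1}$, it draws $(v^0,\dots,v^m)$ from a kernel $G_k(\cdot|s^0,\dots,s^m)$ whose $j$-th marginal is $P_k(\cdot|s^j)$. The term $(t_i,t_j)$ of $\mathcal C_k$ receives the state $(s^i,v^j)$.

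This is a multi-marginal form of causal transport [Backhoff et al., 2017]. It imposes no requirement that the draws come from one mechanism.

**Theorem 5.1** (Joint identified set of a decomposition). *Under Assumptions 2.1 and 2.2, for every chain, the laws of $(S_t)_{t\in\mathcal C_n}$ under $\mathcal I$ are exactly the sequential couplings. Hence the closure of the set of compatible vectors $(\mathrm{PNS}^j)_{j\le2^K}$ is the set of their values under sequential couplings.*

**Corollary 5.1** (Sharp bounds on path-specific PNS). *Let $q_i$ be the value of $q$ at the $i$-th state of $\mathcal C_K$. Put $a_i=1-q_i$ for $i\in L_j$ and $a_i=q_i$ for $i\in H_j$. The sharp bounds on $\mathrm{PNS}^j$ are*

$$\inf\ \mathbb E\Big[\max\Big\{\sum_{i\in L_j\cup H_j}a_i-(K+1),\,0\Big\}\Big]\ \le\ \mathrm{PNS}^j\ \le\ \sup\ \mathbb E\Big[\min_{i\in L_j\cup H_j}a_i\Big],\tag{3}$$

*where the infimum and supremum run over the kernels $G_1,\dots,G_K$ of the mediators.*

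Thus the Fréchet inequalities give sharp bounds when they are applied conditionally on all counterfactual mediators. For a histogram problem, (3) is evaluated by backward induction over finite transport problems.

**Two mediators.** Couple $m'\sim P(M|x')$ with $m\sim P(M|x)$. Given $(m',m)$, couple $n_0\sim P(N|x',m')$, $n_1\sim P(N|x',m)$ and $n_2\sim P(N|x,m)$. Then

$$q_0=q(x',m',n_0),\quad q_1=q(x',m,n_0),\quad q_2=q(x',m,n_1),\quad q_3=q(x',m,n_2),\quad q_4=q(x,m,n_2),$$

and the four numbers $a_i$ in (3) are as follows.

| Component | $a_i$ |
|---|---|
| $\mathrm{PNS}^{X\to M\to Y}$ | $1-q_0,\ q_1,\ q_2,\ q_4$ |
| $\mathrm{PNS}^{X\to M\to N\to Y}$ | $1-q_0,\ 1-q_1,\ q_2,\ q_4$ |
| $\mathrm{PNS}^{X\to N\to Y}$ | $1-q_0,\ 1-q_2,\ q_3,\ q_4$ |
| $\mathrm{PNS}^{X\to Y}$ | $1-q_0,\ 1-q_2,\ 1-q_3,\ q_4$ |

**Remark.** Evidence $(X=x^e,Y\in\mathcal I_Y)$ with $\mathbb P(Y\in\mathcal I_Y|X=x^e)>0$ is also covered. We include $x^e$ in $\mathcal X$, intersect the event with $\{Y_{x^e}\in\mathcal I_Y\}$, and divide by this identified probability. Since $Y_{x^e}$ lies on the chain, Theorem 5.1 applies.

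## 6 Examples

All examples have a binary treatment and are computed exactly.

**Marginal Fréchet bounds are not sharp.** Let $M$ and $N$ be uniform, independent of each other and of $X$, and let $Y=\mathbb I(N>1/2)$. Every nested outcome is a fair coin, so the marginal Fréchet interval for $\mathrm{PNS}^{X\to Y}$ is $[0,1/2]$. Here $q_3=q_4\in\{0,1\}$, and (3) gives the single value $0$.

**Transport bounds are not sharp outside a chain.** Let $K=1$, let $M$ be uniform and $Y$ a fair coin, and let $X,M,Y$ be independent. Consider the probability that the treatment is necessary and sufficient and that neither pathway suffices alone:

$$\mathbb P(Y_{0,M_0}=Y_{1,M_0}=Y_{0,M_1}=0,\ Y_{1,M_1}=1).$$

Coupling the four outcomes freely, given the mediators, allows the value $1/2$. However, $(Y_{0,M_0},Y_{1,M_0})$ and $(Y_{0,M_1},Y_{1,M_1})$ have the same law, and the types $00$ and $01$ have total probability $1/2$. The probability is therefore at most $1/4$.

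To attain $1/4$, put $M_1$ in the half of $[0,1]$ opposite to $M_0$. Give the two halves the response types $(00,01)$, $(01,00)$, $(10,11)$ or $(11,10)$, each with probability $1/4$.

**No finite description exists.** Let $K=1$ and let $M$ be uniform and independent of $X$. Let $Y=(J,B)$ be independent of $(X,M)$, where $J$ is uniform on $\mathbb Z_6$ and $B$ is an independent Bernoulli$(1/6)$ variable. We code its twelve values as real numbers.

For $a\in\{0,1\}$, write $Y_{0,M_a}=(J_a,B_a)$, and let $J_a+\Delta_a$ be the first coordinate of $Y_{1,M_a}$. Let $E$ be the event that $M_0$ and $M_1$ lie in the same half of $[0,1]$. Let $D$ be the event that $\Delta_a\in\{0,1\}$ and $B_a\le\Delta_a$ for both $a$, and that

$$\Delta_1=\Delta_0\,\mathbb I(J_0\in\{0,2,4\})\ \text{ if $E$ occurs},\qquad \Delta_0=\Delta_1\,\mathbb I(J_1\in\{0,3\})\ \text{ otherwise}.\tag{4}$$

**Proposition 6.1.** *For these data, some law in $\mathcal I$ has $\mathbb P(D)=1$, and every such law has $\mathbb P(E)=\log3/\log6$. Hence the set of pairs $(\mathbb P(D),\mathbb P(E))$ over $\mathcal I$ is not the projection of a set defined by finitely many polynomial equations and inequalities with rational coefficients.*

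In particular, no fixed radius $R$ in Theorem 4.2 is exact for all queries on these data, and no finite grid reproduces the identified set.

## 7 Conclusion

We characterized the joint laws of nested counterfactuals for any number of ordered continuous mediators. The characterization makes all sharp bounds computable for histogram problems and gives explicit sharp bounds on the path-specific PNS.

The characterization is up to closure, so an endpoint may be approached without being attained. The general linear programs are large, and we prove no rate of convergence. If some edges are known to be absent, or the mechanisms obey quantitative smoothness restrictions, our bounds remain valid but may no longer be sharp. Statistical inference for the bounds (3) remains open.

## References

- C. Avin, I. Shpitser, J. Pearl (2005). Identifiability of path-specific effects. *IJCAI*.
- J. Backhoff, M. Beiglböck, Y. Lin, A. Zalashko (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.
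- A. Balke, J. Pearl (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.
- *Bounding the probability of causation for general outcomes, with covariates and mediators* (2026). arXiv:2612.13511.
- L. Bowen (2003). Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata* 102.
- R. Daniel, B. De Stavola, S. Cousens, S. Vansteelandt (2015). Causal mediation analysis with multiple mediators. *Biometrics* 71.
- A. P. Dawid, R. Murtas, M. Musio (2016). Bounding the probability of causation in mediation analysis. In *Topics on Methodological and Applied Statistical Inference*. Springer.
- L. de Lara (2025). Canonical representations of Markovian structural causal models. arXiv:2507.16370.
- G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser (2024). An automated approach to causal inference in discrete settings. *JASA* 119.
- Z. Gao, S. Ge, J. Qian (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.
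- J. Kari (1996). A small aperiodic set of Wang tiles. *Discrete Math.* 160.
- Y. Kawakami, J. Tian (2025a). Mediation analysis for probabilities of causation. *AAAI*. arXiv:2412.14491.
- Y. Kawakami, J. Tian (2025b). Decomposition of probabilities of causation with two mediators. *UAI*. arXiv:2505.04983.
- A. Kechris (2012). Weak containment in the space of actions of a free group. *Israel J. Math.* 189.
- A. Levis, M. Bonvini (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
- C. Miles, P. Kanki, S. Meloni, E. Tchetgen Tchetgen (2017). On partial identification of the natural indirect effect. *J. Causal Inference* 5.
- M. Navascués, E. Wolfe (2020). The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* 8.
- J. Pearl (2001). Direct and indirect effects. *UAI*.
- J. Pearl (2009). *Causality*, 2nd ed. Cambridge University Press.
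- J.-P. Serre (1980). *Trees*. Springer.
- X. Shu, A. Li (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.
- J. Tian, J. Pearl (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28.
- R. Tucker-Drob (2015). Weak equivalence and non-classifiability of measure preserving actions. *Ergodic Theory Dynam. Systems* 35.
- R. Yan, D. Frauen, M. Schröder, S. Feuerriegel (2026). Path-specific harm decomposition: a partial identification framework. arXiv:2609.29938.
- J. Zhang, J. Tian, E. Bareinboim (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

# Appendix

## A Proofs

We omit the level subscript of $s_k$ when it is clear. We use one standard fact about free products [Serre, 1980, I.4.1]. Consider the graph whose vertices are the cosets $\Gamma_k^{\mathrm r}g$ and $\Gamma_k^{\mathrm h}g$, with one edge for each $g\in\Gamma_k$ joining the two cosets that contain $g$. This graph is a tree, which we call the *coset tree*.

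### A.1 Conditional form of (S3)

In a switching system, $\nu_k^A$ is a probability measure equivalent to $\nu_k$, by (S2) and positivity. By (S3), every generator preserves $\nu_k$-null sets, and hence so does every $g\in\Gamma_k$. Since $s(z)$ has a density, **$s(gz)$ has a density for every $g$**.

Let $\kappa_b$ be the conditional law of $z\in Z_k$ given $\pi(z)=b$, and put

$$\tilde\kappa_b=\kappa_b/p_k(v_k|s(b)).$$

By (S2), $\tilde\kappa_b$ is a probability measure under which $v_k$ is uniform.

**Lemma A.1.** *Suppose that levels $0,\dots,k-1$ form a switching system and that level $k$ satisfies all requirements except possibly (S3). Then (S3) holds at level $k$ if and only if, for all $\gamma\in\Gamma_{k-1}$ and almost every $b$,*

$$\gamma^{\mathrm r}_*\kappa_b=\kappa_{\gamma b},\qquad \gamma^{\mathrm h}_*\tilde\kappa_b=\tilde\kappa_{\gamma b}.\tag{5}$$

*Proof.* For $A\subseteq[k-1]$, we have

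$$\nu_k^A=\int\kappa_b\,\nu_{k-1}^A(db),\qquad \nu_k^{A\cup\{k\}}=\int\tilde\kappa_b\,\nu^A_{k-1}(db).$$

The measure $\nu_{k-1}^A$ is $\sigma_A$-invariant and equivalent to $\nu_{k-1}$. By uniqueness of disintegration, the two displayed measures are invariant under $\sigma_A^{\mathrm r}$ and $\sigma_A^{\mathrm h}$, respectively, exactly when (5) holds for $\gamma=\sigma_A$. Since the generators preserve null sets and have finite order, (5) passes from the generators to all of $\Gamma_{k-1}$. ∎

By (2) and (S1), every $z\in Z_k$ with $\pi(z)=b$ satisfies

$$s\big(g_{(t,t')}z\big)=\big(s(g_tb),\ v_k(g_{t'}^{\mathrm r}z)\big).\tag{6}$$

### A.2 Adding a level to a system

**Lemma A.2.** *Take a switching system of height $k-1$. Let $(\rho_b)_{b\in Z_{k-1}}$ be a measurable family of laws of a function $u:\Gamma_{k-1}\to\Omega_k$. Suppose that $u\sim\rho_b$ implies $u(e)\sim P_k(\cdot|s(b))$ and $u(\,\cdot\,\gamma)\sim\rho_{\gamma b}$ for all $\gamma$. Then the system extends to height $k$ so that $(v_k(\gamma^{\mathrm r}z))_{\gamma}$ has law $\rho_b$ given $\pi(z)=b$.*

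*Proof.* Define $Z_k$ from $Z_{k-1}$ as in a canonical system. Let $\rho_{b,v}$ be a measurable version of the law of $u\sim\rho_b$ given $u(e)=v$, concentrated on $\{u(e)=v\}$ for every $(b,v)$.

Fix $b$. Once $\omega_k$ is specified on one coset, we fill in all other cosets by moving outward in the coset tree. Each new coset is entered through a unique element $g$ whose value is already known. We use two rules.

- On a coset $\Gamma^{\mathrm h}_kg$, set $\omega_k$ equal to the constant $\omega_k(g)$.
- On a coset $\Gamma^{\mathrm r}_kg$, draw $(\omega_k(\gamma^{\mathrm r}g))_\gamma$ from $\rho_{\bar gb,\,\omega_k(g)}$, using fresh randomness.

Let $\kappa_b$ be the law of $(b,\omega_k)$ obtained by starting on $\Gamma_k^{\mathrm r}$ with a draw from $\rho_b$. Let $\kappa_{b,v}$ be the law obtained by starting on $\Gamma_k^{\mathrm h}$ with the constant $v$.

The two rules are unchanged when $(b,\omega_k)$ is replaced by $(\bar gb,\omega_k(\cdot\,g))$. Right multiplication by $\gamma^{\mathrm r}$ preserves the first starting coset and transforms $\rho_b$ into $\rho_{\gamma b}$. Right multiplication by $\gamma^{\mathrm h}$ preserves the second starting coset and its constant value. Therefore

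$$\gamma^{\mathrm r}_*\kappa_b=\kappa_{\gamma b},\qquad\gamma^{\mathrm h}_*\kappa_{b,v}=\kappa_{\gamma b,v}.$$

The two starting cosets are joined by the edge $e$. Conditioning on $\omega_k(e)$ therefore gives $\kappa_b=\int\kappa_{b,v}\,p_k(v|s(b))\,dv$. Hence $\nu_k=\int\kappa_b\,\nu_{k-1}(db)$ satisfies (S2), and $\tilde\kappa_b=\int\kappa_{b,v}\,dv$. Thus (5) holds, and Lemma A.1 gives (S3). ∎

### A.3 Constructing SCMs from a system

**Lemma A.3.** *Take a switching system of height $k\ge1$, and let $\zeta\sim\nu_k(\cdot|x=0)$. There is a sequence of compatible mechanisms $(f_1,\dots,f_k)$ and measurable maps $\chi:\mathcal S_k\to Z_k$ along which*

$$\big(\chi(S_t),\,S_t\big)_{t\in T_k}\ \longrightarrow\ \big(g_t\zeta,\ s(g_t\zeta)\big)_{t\in T_k}\quad\text{in distribution.}\tag{7}$$

*For histogram data, each member of the sequence can be chosen so that $\chi$ and all mechanisms depend on their state argument only through its cell in some finite grid.*

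*Proof.* We use induction on $k$, over all switching systems. Steps 1–3 apply to every $k\ge1$, and Step 4 treats the base case separately. Write $\mathrm{dist}$ for the metric of $Z_k$, and $\mathsf W$ for the associated Wasserstein distance of order one. Since $Z_k$ is compact, $\mathsf W$ is bounded and metrizes weak convergence.

**Step 1: tables.** Partition $\Omega_k$ into $L$ congruent cubes $I_1,\dots,I_L$. A *table* is a tuple

$$\hat b=(b;\ z_1,\dots,z_L;\ \tilde z_1,\dots,\tilde z_L)\in Z_{k-1}\times Z_k^{2L}$$

such that $v_k(\tilde z_i)$ lies in the closure of $I_i$ for every $i$. The tables form a compact space $\hat Z$. By (S1), the formula

$$\gamma\hat b=\big(\gamma b;\ (\gamma^{\mathrm r}z_\ell)_\ell;\ (\gamma^{\mathrm h}\tilde z_i)_i\big)$$

defines a continuous action of $\Gamma_{k-1}$ on $\hat Z$.

Let $\Lambda_b$ be the law of a table with first entry $b$ and independent entries

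$$z_\ell\sim\kappa_b,\qquad\tilde z_i\sim\tilde\kappa_b(\,\cdot\,|\,v_k\in I_i).$$

By (5) and (S1), $\gamma_*\Lambda_b=\Lambda_{\gamma b}$ for almost every $b$. Put $\hat\nu=\int\Lambda_b\,\nu_{k-1}(db)$.

If $k\ge2$, replacing $(Z_{k-1},\nu_{k-1})$ by $(\hat Z,\hat\nu)$ gives a switching system of height $k-1$, with $\pi$ and $v_{k-1}$ read from the entry $b$. Conditions (S1) and (S2) are inherited, and (S3) follows from $\gamma_*\Lambda_b=\Lambda_{\gamma b}$.

**Step 2: the two lists in a table nearly match.** For a table $\hat b$ and a state $s\in\mathcal S_{k-1}$, put

$$c(\hat b,s)=\mathsf W\Big(\frac1L\sum_\ell\delta_{z_\ell},\ \sum_iP_k(I_i|s)\,\delta_{\tilde z_i}\Big).$$

Cubes have null boundaries, so $c$ is continuous at $(\hat b,s)$ whenever $P_k$ is weakly continuous at $s$. We claim that, for every $\gamma\in\Gamma_{k-1}$,

$$\mathbb E_{\hat\nu}\big[c(\gamma\hat b,\,s(\gamma b))\,\big|\,x=0\big]\longrightarrow0\qquad(L\to\infty).\tag{8}$$

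Fix a typical $b$, draw $\hat b\sim\Lambda_b$, and take $s=s(b)$. The first measure in $c$ converges to $\kappa_b$ in probability, by the law of large numbers.

For the second measure, let $F$ be continuous on $Z_k$. The sum $\sum_iP_k(I_i|s)F(\tilde z_i)$ has variance at most $\|F\|_\infty^2\max_iP_k(I_i|s)$, which tends to zero. Its mean is $\int F\,p^{(L)}(v_k)\,d\tilde\kappa_b$, where $p^{(L)}$ is the average of $p_k(\cdot|s)$ over each cube. We have $p^{(L)}\to p_k(\cdot|s)$ in $L^1$, and $v_k$ is uniform under $\tilde\kappa_b$. The mean therefore tends to $\int F\,d\kappa_b$.

Applying this to a countable dense set of functions $F$ shows that $\mathbb E_{\Lambda_b}[c(\hat b,s(b))]\to0$ for almost every $b$. Since $\gamma$ preserves null sets and $\gamma_*\Lambda_b=\Lambda_{\gamma b}$, bounded convergence gives (8).

**Step 3: the mechanism.** Suppose that a measurable map $\hat\chi:\mathcal S_{k-1}\to\hat Z$ is given. Let $U_k$ consist of a uniform index $\ell\in[L]$ and auxiliary uniform variables, all independent of the earlier errors. At the input $s$, the mechanism $f_k$ proceeds as follows.

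1. It takes an optimal transport matrix for $c(\hat\chi(s),s)$, with row sums $1/L$ and column sums $P_k(I_i|s)$. Choosing the one of least Euclidean norm makes this step measurable.
2. It draws a column $i$ from the normalized row $\ell$.
3. It draws its output from $P_k(\cdot|s)$ conditioned on $I_i$.

The column sums show that $f_k(s,U_k)$ has **exactly** the law $P_k(\cdot|s)$. With the entries taken from the table $\hat\chi(s)$, we also have

$$\mathbb E\big[\mathrm{dist}(z_\ell,\tilde z_i)\big]=c(\hat\chi(s),s).\tag{9}$$

Define $\chi(s,v)=\tilde z_i(\hat\chi(s))$ for $v\in I_i$. For $t\in T_{k-1}$, let $i_t$ and $V_t$ be the column and the output drawn at the input $S_t$.

**Step 4: the earlier mechanisms.** Keep $L$ fixed, and first let $k\ge2$. The induction hypothesis, applied to the system of Step 1, gives a sequence of mechanisms $f_1,\dots,f_{k-1}$ and maps $\hat\chi$ such that

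$$(\hat\chi(S_t),S_t)_{t\in T_{k-1}}\longrightarrow(g_t\hat b,\,s(g_tb))_{t\in T_{k-1}},\qquad\hat b\sim\hat\nu(\cdot|x=0).$$

The all-zero term has address $e$, so $\hat b$ is one of the limit coordinates. By compactness, along a subsequence the convergence holds jointly with $\ell$, $(i_t)_t$ and $(V_t)_t$.

In the limit, $\ell$ is uniform and independent of $\hat b$. Hence $\zeta_L=z_\ell(\hat b)$ has law $\nu_k(\cdot|x=0)$. Moreover, $\pi(\zeta_L)=b$ and $z_\ell(g_t\hat b)=g_t^{\mathrm r}\zeta_L$.

The error $U_k$ is independent of $S_t$, so (9) can be applied conditionally on $S_t$. The state $s(g_tb)$ has a density, so it is almost surely a continuity point of $P_k$. Passing to the limit gives

$$\mathbb E\big[\mathrm{dist}\big(g_t^{\mathrm r}\zeta_L,\ \tilde z_{i_t}(g_t\hat b)\big)\big]=\mathbb E\big[c(g_t\hat b,\,s(g_tb))\big].\tag{10}$$

By (8), the right side tends to zero as $L\to\infty$.

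Now let $k=1$. By Step 2, the quantity

$$\mathsf W\Big(\frac1L\sum_\ell\delta_{z_\ell},\ \kappa_0\Big)+\sum_{x\in\mathcal X}c(g_x\hat b,x)$$

has $\Lambda_0$-expectation tending to zero. Fix one table $\hat b$, with all entries lying over $b=0$, at which this quantity is at most its expectation. Set $\hat\chi(x)=g_x\hat b$ and $\zeta_L=z_\ell(\hat b)$. Then (10) follows directly from (9), and its right side tends to zero. The law of $\zeta_L$ converges to $\kappa_0=\nu_1(\cdot|x=0)$.

**Step 5: conclusion.** For each $L$, we have obtained an array whose law is in the closure of the laws of $(\chi(S_\tau),S_\tau)_{\tau\in T_k}$. At $\tau=(t,t')$, its state is $(s(g_tb),V_{t'})$, and its $Z_k$-valued entry is

$$\tilde z_{i_{t'}}(g_t\hat b)=(g_tg_{t'}^{-1})^{\mathrm h}\ \tilde z_{i_{t'}}(g_{t'}\hat b).$$

By (10) and uniform continuity of the action, the distance from this entry to

$$(g_tg_{t'}^{-1})^{\mathrm h}g_{t'}^{\mathrm r}\zeta_L=g_\tau\zeta_L$$

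tends to zero in probability. Both $V_{t'}$ and the value of $v_k$ at this entry lie in the closure of $I_{i_{t'}}$, whose diameter tends to zero. Since $\pi(g_\tau\zeta_L)=g_tb$, the distance from the state to $s(g_\tau\zeta_L)$ also tends to zero in probability. The law of $\zeta_L$ converges to that of $\zeta$, so a diagonal sequence gives (7).

For histogram data, choose cubes that refine the original grid. The last draw in Step 3 is then uniform on $I_i$, and we realize it as an affine image of one auxiliary uniform point. Thus $f_k$ depends on $s$ only through $\hat\chi(s)$ and the original cell of $s$. Likewise, $\chi(s,v)$ depends only on $\hat\chi(s)$ and the cube containing $v$. The last assertion follows by induction, on a common refinement of the grids. ∎

### A.4 Proof of Theorem 4.1

**Every compatible SCM gives a system.** Apply Lemma A.2 for $k=1,\dots,n$, taking $\rho_b$ to be the law of $(f_k(s(\gamma b),U_k))_{\gamma\in\Gamma_{k-1}}$. Both hypotheses of that lemma are immediate. By (6), the array $(s(g_t\zeta))_t$ obeys recursion (1) in distribution, with independent errors. Its law is therefore that of the SCM.

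**Canonical systems suffice.** Given any system, send $z\in Z_k$ to the pair consisting of the image of $\pi(z)$ and the function $g\mapsto v_k(gz)$. These maps commute with the actions and preserve states. They therefore preserve (S3) and the counterfactual law. They preserve (S2) because the coarser conditioning variable still determines $s(b)$.

**Canonical systems form a compact convex set.** Condition (S2) and the uniformity of $x$ fix the law $\mu$ of $s_n(z)$. For measures with this marginal, (S2) and (S3) are the equations

$$\int F(\pi z)\Big[F'(v_k(z))-\int F'\,dP_k(\cdot|s(\pi z))\Big]d\nu_k=0,\qquad\int\big[F(\sigma_Az)-F(z)\big]w_A\,d\nu_k=0,$$

for all continuous $F$ and $F'$. Each left side is a finite sum of functionals $\int F''(z)\,w(s_n(z))\,d\nu_n$, with $F''$ continuous and $w\in L^1(\mu)$. Such a functional is weakly continuous on measures with marginal $\mu$, because $w$ can be approximated in $L^1(\mu)$ by continuous functions. The solutions therefore form a compact convex set, and so do their counterfactual laws.

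This closed set of laws contains the law of every compatible SCM, so it contains $\mathcal I$. By Lemma A.3, it is contained in $\mathcal I$. This proves (1).

For (2), every state has a density under every law in $\mathcal I$, by Section A.1. A query is therefore a weakly continuous function on $\mathcal I$, and its extrema on $\mathcal I$ equal its sharp bounds. Finally, take two compatible SCMs, and let each mechanism independently follow the first with probability $\lambda$ and the second otherwise. The resulting SCM is compatible, and the query is a polynomial in $\lambda$. The attained values therefore form an interval. ∎

### A.5 Proof of Theorem 4.2

Every canonical system gives a feasible point of every program. A feasible point at radius $R+1$ restricts to one at radius $R$. Thus $\mathrm{LP}_R\ge\mathrm{LP}_{R+1}\ge\overline\theta$.

Take an optimal solution for each $R$. A diagonal subsequence converges on every finite set of coordinates. Its limit is a law on entire cell labelings that satisfies all the constraints and has objective value $\lim_R\mathrm{LP}_R$.

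For each $k$ and each coset $\Gamma^{\mathrm h}_kg$, independently choose a uniform position within the cell assigned to that coset. The resulting labeling satisfies (S2), since the densities are constant on cells. It satisfies (S3), since the weights depend only on cells and the action permutes the independent positions. We have obtained a canonical system with the same objective value. By Theorem 4.1, $\lim_R\mathrm{LP}_R\le\overline\theta$.

A finite SCM on the grid of mesh $1/r$ becomes a compatible SCM when uniform positions within cells are added. Hence $\theta_r\le\overline\theta$. Conversely, in each SCM supplied by the last assertion of Lemma A.3, the cells of a sufficiently fine grid form a finite SCM with the same value of the query. Hence $\sup_r\theta_r=\overline\theta$.

For fixed $r$, the law of each response function ranges over a rational polytope, and the query is multilinear in these laws. Thus $\theta_r$ can be computed exactly by enumerating tuples of vertices. Compute $\theta_r$ and $\mathrm{LP}_R$ for increasing $r$ and $R$, and stop when some pair differs by less than the prescribed accuracy. The identities just proved guarantee termination. ∎

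### A.6 Proofs of Theorem 5.1 and Corollary 5.1

Write $\mathcal C_k=(t_0,\dots,t_m)$ and fix $z\in Z_k$. For each $g\in\Gamma_k$ with $x(gz)=0$, draw the path

$$g_{t_0}g,\quad g_{t_1}g,\quad\dots,\quad g_{t_m}g.\tag{11}$$

Let $\mathcal T_k(z)$ be the multigraph on $\Gamma_k$ that has all these edges. It depends only on $x(z)$.

**Lemma A.4.** *$\mathcal T_k(z)$ is a tree.*

*Proof.* Let $x(t)$ be the treatment coordinate of $S_t$. A step of the chain from $t$ to $t^+$ has increment $\delta=g_{t^+}g_t^{-1}$. It contributes one edge $\{g,\delta g\}$ for each $g$ with $x(gz)=x(t)$. For $k=0$, the graph is a single path through the $d$ elements of $\Gamma_0$.

Let $k\ge1$. For each step $(t,t^+)$ of $\mathcal C_{k-1}$ with increment $\delta$, and each $g$ with $x(gz)=x(t)$, draw the edges $\{g,\delta^{\mathrm h}g\}$ and $\{g,\delta^{\mathrm r}g\}$. By induction, this places a spanning tree on every coset of $\Gamma_k^{\mathrm h}$ and of $\Gamma_k^{\mathrm r}$. These trees are attached according to the coset tree, so their union is a tree.

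By (2), this step is replaced in $\mathcal C_k$ by two steps. If $(t^+,t)$ is inserted, their increments are $\delta^{\mathrm h}$ and $\delta^{\mathrm r}(\delta^{\mathrm h})^{-1}$. If $(t,t^+)$ is inserted, they are $(\delta^{\mathrm h})^{-1}\delta^{\mathrm r}$ and $\delta^{\mathrm h}$. In both cases the edges $\{g,\delta^{\mathrm h}g\}$ are kept. The edge $\{g,\delta^{\mathrm r}g\}$ becomes

$$\{\delta^{\mathrm h}g,\ \delta^{\mathrm r}g\}\qquad\text{or}\qquad\{g,\ (\delta^{\mathrm h})^{-1}\delta^{\mathrm r}g\},$$

so one of its endpoints moves within a coset of $\Gamma^{\mathrm h}_k$. Contracting the spanning trees of these cosets gives the same graph before and after the change. Hence $\mathcal T_k(z)$ is also a tree. ∎

**Proof of Theorem 5.1.** In any switching system, (5) and (S2) show that $v_k(g_t^{\mathrm r}z)$ has law $P_k(\cdot|s(g_tb))$ given $b$. The same holds given only the states of $\mathcal C_{k-1}$. By (6), the law of the chain is a sequential coupling.

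Conversely, take kernels $G_1,\dots,G_n$, and suppose that a system of height $k-1$ reproduces the first $k-1$ levels. Fix $b\in Z_{k-1}$. To the path (11) of $\mathcal T_{k-1}(b)$ with base point $g$, assign the law

$$G_k\big(\,\cdot\,\big|\,(s(g_{t_j}gb))_j\big).$$

Every path containing a vertex $\gamma$ gives it the same marginal law $P_k(\cdot|s(\gamma b))$.

By Lemma A.4, these paths partition the edges of a tree. They can therefore be listed so that each path after the first meets the union of its predecessors in exactly one vertex. Draw the first path from its law, and draw each later path conditionally on that one vertex. This is the usual Markov gluing along a tree. The resulting law $\rho_b$ is measurable in $b$, has the assigned law on every path, and does not depend on the listing.

Right multiplication by $\gamma$ carries the paths and assigned laws for $\gamma b$ to those for $b$. Thus $(\rho_b)$ satisfies the hypotheses of Lemma A.2. In the extended system, the path with base point $e$ shows that $(v_k(g_{t_j}^{\mathrm r}z))_j$ is drawn from $G_k$ when $x=0$. Induction and Theorem 4.1 prove the first assertion. The second follows because queries are continuous on the compact set $\mathcal I$. ∎

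**Proof of Corollary 5.1.** Given the states of $\mathcal C_K$, the event defining $\mathrm{PNS}^j$ is an intersection of $K+2$ events with probabilities $a_i$, each involving a different outcome coordinate. Its conditional probability therefore lies between the two integrands in (3).

The upper value is attained by nesting the events. The lower value is attained by placing their complements on consecutive arcs of a circle of length one. Both constructions are measurable in the $a_i$. They extend to a kernel $G_n$ by drawing each rank uniformly on the appropriate side of its threshold, and drawing the remaining ranks independently. Theorem 5.1 allows every choice of $G_1,\dots,G_n$, which proves (3). ∎

### A.7 Proof of Proposition 6.1

The use of incommensurable multipliers is borrowed from Kari [1996].

**The value is forced.** Take a switching system whose counterfactual law has $\mathbb P(D)=1$. Since $p_1\equiv1$, the measure $\nu_1$ is invariant under $\Gamma_1$. The element $\delta=\sigma_{\{1\}}\sigma_\emptyset$ fixes $x$, so it preserves $\nu_1(\cdot|x=0)$.

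The level-one terms of $Y_{0,M_0}$, $Y_{1,M_0}$, $Y_{0,M_1}$ and $Y_{1,M_1}$ have addresses $e$, $\sigma_{\{1\}}$, $\delta$ and $\sigma_{\{1\}}\delta$. Hence $\Delta_1(z)=\Delta_0(\delta^{\mathrm r}z)$. Put $\alpha(b)=\kappa_b(\Delta_0=1)$ for $b\in Z_1$ with $x(b)=0$. By (5), $\kappa_b(\Delta_1=1)=\alpha(\delta b)$.

Under $\kappa_b$, each of the four outcomes has the observed law of $Y$. In particular, $J_a$ and $J_a+\Delta_a$ are both uniform. Since $\Delta_a\in\{0,1\}$, this gives

$$\kappa_b(J_a=j,\ \Delta_a=1)=\kappa_b(J_a=j-1,\ \Delta_a=1)\qquad(j\in\mathbb Z_6).$$

Thus $J_a$ and $\Delta_a$ are independent under $\kappa_b$. Also, $B_0\le\Delta_0$ gives $1/6\le\alpha\le1$.

The event $E$ is determined by $b$. By (4), $\alpha(\delta b)=\alpha(b)/2$ on $E$, and $\alpha(\delta b)=3\alpha(b)$ off $E$. Invariance now yields

$$0=\mathbb E[\log\alpha(\delta b)-\log\alpha(b)]=-\mathbb P(E)\log2+(1-\mathbb P(E))\log3.$$

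Therefore $\mathbb P(E)=\log3/\log6$.

**Such a law exists.** Let $\alpha_1=1/2$. Put $\alpha_{j+1}=\alpha_j/2$ if $\alpha_j\ge1/3$, and $\alpha_{j+1}=3\alpha_j$ otherwise. This sequence stays in $[1/6,1)$.

Divide each half of $[0,1]$ into $L$ equal intervals, and let $M_0$ be uniform. If $M_0$ lies in the $j$-th interval of a half, obtain $M_1$ by translating it to interval $j+1$, modulo $L$. Use the same half if $\alpha_j\ge1/3$, and the other half otherwise. This permutes the $2L$ intervals, so $M_1$ is uniform.

Let $\lambda_\alpha$ be the law of $(J,B,\Delta)$ in which $J$ is uniform and independent of $(B,\Delta)$, the variables $B\le\Delta$ are binary, $\mathbb P(B=1)=1/6$, and $\mathbb P(\Delta=1)=\alpha$. Under $\lambda_{\alpha_j}$ and $\lambda_{\alpha_{j+1}}$, the two sides of the relevant equation in (4) are Bernoulli variables with the same mean. The two laws can therefore be coupled so that this equation holds almost surely.

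Glue these couplings into a Markov chain $(J^j,B^j,\Delta^j)_{j\le L}$, and take it as $U_Y$. On the $j$-th interval of either half, set

$$f_Y(x,m,U_Y)=(J^j+x\Delta^j,\ B^j).$$

This SCM is compatible and has $\mathbb P(D)\ge1-1/L$. Any weak limit point as $L\to\infty$ lies in $\mathcal I$ and has $\mathbb P(D)=1$.

**No polynomial description.** By the Tarski–Seidenberg theorem, a description of the stated kind would make the unique value of $\mathbb P(E)$ at $\mathbb P(D)=1$ an algebraic number. The number $\beta=\log3/\log6$ is irrational and satisfies $6^\beta=3$. The Gelfond–Schneider theorem states that $6^\beta$ is transcendental for every algebraic irrational $\beta$. Hence $\beta$ is not algebraic. ∎
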